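# Confidence bands for inverse regression with an unknown point-spread function – calibration from the convex outline of a single image

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that, in dimension $d\ge 2$, an object with a sharp convex outline can be deconvolved from one noisy image without knowledge of the point-spread function, and with no first-order loss of accuracy. The point-spread function ranges over a nonparametric class. It is compactly supported, centred and smooth away from its centre, and its Fourier transform has no real zeros and decays with a given exponent $\beta>d/2$. The object jumps to zero across an unknown smooth, positively curved outline. It has $s\ge d+1$ derivatives near the outline and near the region of interest, and is merely bounded elsewhere. We also require that one of the two Fourier transforms has no polynomial factor, a condition which holds generically and cannot be dropped. Locally uniformly in the unknown pair, the deconvolution estimator with an estimated point-spread function is then asymptotically equivalent in the supremum norm to the one with the true point-spread function. It attains the minimax rate of the non-blind problem and yields bootstrap confidence bands with asymptotically exact coverage. No calibration data are used.

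Keywords: Blind deconvolution, Confidence bands, Inverse problems, Minimax rates, Nonparametric regression

## 1 Introduction

Consider a single noisy image in dimension $d\geq2$,

$$Y_r=(\Psi*\theta)(z_r)+\epsilon_r,\qquad z_r=r/n,\quad r\in\{-2n,\dots,2n\}^d. \tag{1}$$

The errors $\epsilon_r$ are i.i.d., centred and sub-Gaussian, with variance $\sigma^2>0$. The object $\theta$ and the point-spread function $\Psi$ are real and supported in the closed unit ball $\mathbb B$, so the window contains the whole blurred object $g=\Psi*\theta$. Both $\theta$ and $\Psi$ are unknown.

For known $\Psi$, uniform confidence bands in non-periodic models of this kind are due to Birke, Bissantz and Holzmann (2008) when $d=1$, and to Proksch, Bissantz and Dette (2015) in higher dimensions. Birke et al. motivate the non-periodic model by isolated objects such as a cell or a galaxy. Their application also shows the main obstacle to using such bands. They fit a Laplace density to a separate standard lane of an electrophoresis gel, and they assess the effect of a wrong $\Psi$ by simulation, since their theory does not cover it. Asymptotically that effect can be severe (Meister, 2004).

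Statistical theory for unknown $\Psi$ mostly relies on additional data. Johannes (2009) uses a sample from the error distribution, as do Kato and Sasaki (2018), who obtain confidence bands. Hall and Qiu (2007) estimate $\Psi$ from the image of a known test pattern. Without such data, Delaigle and Hall (2016) treat symmetric errors, and Gassiat, Le Corff and Lehéricy (2022) obtain logarithmic minimax rates when the error vector consists of two independent blocks. Stability and optimality are also understood in finite-dimensional models with generic or random subspaces (Li, Lee and Bresler, 2017; Chen et al., 2020).

Two ideas from imaging are the closest precursors of our approach. Lane and Bates (1987) observed that, for $d\geq2$, compactly supported factors are typically determined by the zero set of the Fourier transform of their convolution. Secondly, algorithms often extract the blur from a support constraint (Kundur and Hatzinakos, 1998) or from edges which are treated as ideal steps (Joshi, Szeliski and Kriegman, 2008). In particular, Cho et al. (2011) read Radon projections of $\Psi$ off such edges. To our knowledge, neither idea has led to optimal nonparametric rates or to confidence statements.

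In this paper we prove that an isolated convex object can serve as its own standard. Its outline and its brightness near the outline are unknown, and the blur may be as wide as the object.

Write $\Phi_f(\omega)=\int f(x)e^{i\omega\cdot x}dx$. Let $k$ be a kernel such that $\Phi_k$ is real, even, smooth, supported in $\mathbb B$ and equal to one on $\frac12\mathbb B$. For a candidate point-spread function $\Psi'$ and a bandwidth $h$, the usual deconvolution estimator is

$$\hat\theta_h[\Psi'](x)=\frac1{(2\pi)^d}\int e^{-i\omega\cdot x}\,\Phi_k(h\omega)\frac{\hat\Phi_g(\omega)}{\Phi_{\Psi'}(\omega)}\,d\omega,\qquad \hat\Phi_g(\omega)=n^{-d}\sum_rY_re^{i\omega\cdot z_r}. \tag{2}$$

For an object of smoothness $s$ and the optimal bandwidth, $\hat\theta_h[\Psi]$ has error of order $h^s$. Under the assumptions of Section 2.1 we construct an estimator $\hat\Psi$ from the same image such that $\hat\theta_h[\hat\Psi]$ and $\hat\theta_h[\Psi]$ differ by at most $h^{s+1}$ on the region of interest.

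Section 2 contains the assumptions, a deterministic stability theorem and its statistical consequences. Bootstrap bands are constructed in Section 3, and Section 4 discusses the scope of the results. The proofs are collected in an appendix.

## 2 Blind inverse regression

### 2.1 Regularity assumptions

Fix $\beta>d/2$, $s\ge d+1$ and constants $B,M_0,M_1,\ldots\ge1$. Put

$$\nu=(d+1)/2,\qquad \kappa=\beta+\nu,\qquad \langle\omega\rangle=(1+|\omega|^2)^{1/2},$$

and note that $\kappa>2$. We write $C^s$ for the Hölder space, where for integer $s$ the derivatives of order $s-1$ are Lipschitz. For a kernel $\zeta$ and $t>0$ let $\zeta_t=t^{-d}\zeta(\cdot/t)$.

**Assumption 1.** The function $\Psi$ is supported in $\mathbb B$, $\int\Psi=1$ and $\int x\Psi(x)dx=0$. For all $\omega\in\mathbb R^d$ and all multi-indices $\alpha$,

$$|\Phi_\Psi(\omega)|\ge M_0^{-1}\langle\omega\rangle^{-\beta},\qquad |\partial^\alpha\Phi_\Psi(\omega)|\le M_{|\alpha|}\langle\omega\rangle^{-\beta-|\alpha|}.$$

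Thus $\Psi$ is ordinary smooth, and its only singularity is at its centre. An example with $\beta=d+1$ is the Laplace kernel $e^{-a|x|}$, multiplied by a smooth, compactly supported, positive definite taper and normalised. No parametric form or symmetry is imposed, and the non-real zeros of $\Phi_\Psi$ are not subject to any further condition.

**Assumption 2.** There are functions $\rho\in C^{s+3}(2\mathbb B)$ and $f\in C^s(\mathbb R^d)$ of norm at most $B$ with the following properties.

A. The Hessian of $\rho$ is at least $B^{-1}\mathrm{Id}$, $\min\rho\le-1/B$, and $D=\{\rho\le0\}\subset\mathbb B$.

B. We have $|\theta|\le B$ and $\theta=0$ outside $D$. On the rim $\{x\in D:\operatorname{dist}(x,\partial D)<1/B\}$ we have $\theta=f$, and $f\ge1/B$ on $\partial D$.

Away from the rim, $\theta$ can be any bounded function on $D$. Smoothness is needed only near the non-empty compact set $I\subset\mathbb B$ on which we wish to make inference. We denote the supremum norm over $I$ by $\|\cdot\|_I$.

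**Assumption 3.** On the $1/B$-neighbourhood of $I$, $\theta$ coincides with a function of $C^s(\mathbb R^d)$-norm at most $B$.

Let $\mathcal M$ be the set of pairs $(\theta,\Psi)$ which satisfy Assumptions 1 and 2. We give it the topology of weak convergence, which is induced by the metric

$$w=\sup_{\omega\in\mathbb R^d}\langle\omega\rangle^{-s-3}\big(|\Phi_{\tilde\theta}-\Phi_\theta|+|\Phi_{\tilde\Psi}-\Phi_\Psi|\big)(\omega). \tag{3}$$

A neighbourhood of a pair therefore contains all members of $\mathcal M$ which are sufficiently close to it in $L^1$. For $\mathcal U\subset\mathcal M$, let $\mathcal U_I$ be the set of its members which satisfy Assumption 3.

We call a compactly supported function *primitive* if its Fourier transform is not the product of a non-constant polynomial and an entire function on $\mathbb C^d$. A pair in $\mathcal M$ is *regular* if at least one of its two components is primitive. Polynomial factors play a similar role in the Pompeiu problem (Brown, Schreiber and Taylor, 1973).

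Some such condition is needed. Let $\theta_*=-(1-|x|^2)_+^2$, and let $\Psi_*$ satisfy Assumption 1 with exponent $\beta+2$. For positive numbers $c_1\ne c_2$ put $\theta_i=(1-c_i\nabla^2)\theta_*$ and $\Psi_i=(1-c_i\nabla^2)\Psi_*$, where $\nabla^2$ is the Laplacian. Then $\theta_i=8c_i$ on the unit sphere. For suitable constants, $(\theta_1,\Psi_2)$ and $(\theta_2,\Psi_1)$ both belong to $\mathcal M$, and they produce the same image.

In dimension one every zero gives a polynomial factor. For $d\ge2$ such factors are exceptional.

**Proposition 1.** *Let $\theta$ be integrable with compact support, and let $O\subset\mathbb R^d$, $d\ge2$, be a closed ball. In the space of smooth real functions supported in $O$, the functions $u$ for which $\theta+u$ is primitive form a dense $G_\delta$ set.*

### 2.2 Stability

We measure the discrepancy between two images by

$$\|e\|_\circ=\|\Phi_e\|_\infty+\sup_{j\ge0}2^{-jd/2}\|k_{2^{-j}}*e\|_\infty .$$

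For functions supported in $2\mathbb B$, this norm is dominated by the $L^2$-norm. Its advantage is that the noise in (1) has almost parametric size in it.

**Theorem 2.** *Let $(\theta_0,\Psi_0)\in\mathcal M$ be regular and let $\mu>0$. There are a neighbourhood $\mathcal U\subset\mathcal M$ of $(\theta_0,\Psi_0)$ and constants $C,h_1>0$ with the following property. Let $(\theta,\Psi)\in\mathcal U$, $(\tilde\theta,\tilde\Psi)\in\mathcal M$ and $0<h\le h_1$, and suppose that*

$$\eta:=h^s+h^{-\kappa}\,\|\tilde\Psi*\tilde\theta-\Psi*\theta\|_\circ\le h .$$

*Then*

$$\Big|\frac{\Phi_{\tilde\Psi}(\omega)}{\Phi_\Psi(\omega)}-1\Big|+|\Phi_{\tilde\theta}(\omega)-\Phi_\theta(\omega)|\le Ch^{2-\mu}\,\eta\,\langle\omega\rangle^2,\qquad|\omega|\le1/h. \tag{4}$$

*Moreover, the Hausdorff distance between the bodies $D$ and $\tilde D$ is at most $Ch^{1-\mu}\eta$.*

**Remark 1.** The competitor $(\tilde\theta,\tilde\Psi)$ ranges over all of $\mathcal M$. Optimising over $h$ shows that, on bounded sets of frequencies, both factors depend on the image in a Hölder continuous way, with any exponent below $(s+2)/(s+\kappa)$. This bound tends to one as $s\to\infty$. The factor $h^{2-\mu}$ in (4) is what makes the estimation of $\Psi$ negligible below.

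### 2.3 The plug-in estimator

Define $\hat g$ by $\Phi_{\hat g}(\omega)=\Phi_k(\omega/n)\hat\Phi_g(\omega)$. Let $(\tilde\theta,\hat\Psi)$ minimise

$$\|\hat g-\Psi'*\theta'\|_\circ\quad\text{over }(\theta',\Psi')\in\mathcal M \tag{5}$$

up to an additive error $n^{-d}$. It can be chosen measurably from a countable dense subset of $\mathcal M$. We retain only $\hat\Psi$ and insert it into (2). We consider bandwidths $h=h_n$ which satisfy

$$\log\big(n^dh^{2s+2\beta+d}\big)=o(\log n). \tag{6}$$

This includes the optimal bandwidth as well as logarithmic undersmoothing. Our main result is the following.

**Theorem 3.** *Every regular pair has a neighbourhood $\mathcal U\subset\mathcal M$ such that, under (6),*

$$\inf_{(\theta,\Psi)\in\mathcal U_I}\mathrm P\Big(\big\|\hat\theta_h[\hat\Psi]-\hat\theta_h[\Psi]\big\|_I\le h^{s+1}\Big)\to1 .$$

**Corollary 4.** *Let $\mathcal U$ be this neighbourhood of a regular pair $(\theta_0,\Psi_0)$, and let $h=(n^{-d}\log n)^{1/(2s+2\beta+d)}$. Uniformly over $\mathcal U_I$,*

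$$\|\hat\theta_h[\hat\Psi]-\theta\|_I=O_P\Big(\big(n^{-d}\log n\big)^{s/(2s+2\beta+d)}\Big).$$

*Suppose in addition that the errors are Gaussian, that $\theta_0$ satisfies Assumptions 2 and 3 with a constant smaller than $B$, and that $I$ contains a ball inside the body $D_0$ of $\theta_0$. Then no estimator has a faster rate over $\mathcal U_I$, even if it is given $\Psi$.*

## 3 Bootstrap confidence bands

Pixels with $|z_r|>2$ contain only noise. Let $\hat\sigma^2$ be the average of $Y_r^2$ over these pixels. Draw independent standard normal variables $\xi_r$, and let $Z^*$ be the estimator (2) computed with $\hat\Psi$ from the artificial data $\hat\sigma\xi_r$. Let $c^*_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|Z^*\|_I$ given the image. The minimisation (5) is not repeated in the bootstrap.

**Theorem 5.** *Let $\mathcal U$ be as in Theorem 3 and $0<\alpha<1$. Suppose that (6) holds and that $n^dh^{2s+2\beta+d}\log n\to0$. Then*

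$$\sup_{(\theta,\Psi)\in\mathcal U_I}\Big|\mathrm P\big(|\hat\theta_h[\hat\Psi](x)-\theta(x)|\le c^*_{1-\alpha}\text{ for all }x\in I\big)-(1-\alpha)\Big|\to0,$$

*and $c^*_{1-\alpha}=O_P\big((n^{-d}h^{-2\beta-d}\log n)^{1/2}\big)$.*

**Remark 2.** In the proofs of Theorems 3 and 5, the outline is used only to control $\hat\Psi$. Both theorems therefore apply, with the same $\hat\Psi$, to any further image of the form (1) which shares $\Psi$. The object in that image need only be bounded, be supported in $\mathbb B$ and satisfy Assumption 3. In this sense one unknown convex object replaces a calibration standard.

## 4 Conclusions

For isolated objects with a sharp convex outline, and under the assumptions of Section 2.1, an unknown point-spread function causes no first-order loss in uniform estimation or in the construction of confidence bands. Non-periodicity is essential to the argument, since the information on $\Psi$ is found in the part of the image which spills over the outline.

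The results do not cover one-dimensional profiles, Gaussian blur, or kernels with singularities away from the centre, such as a uniform disc. The constants which define $\mathcal M$, including $s$ and $\beta$, are taken as given. The neighbourhood in Theorem 2 comes from a compactness argument and is not explicit. Finally, (5) is a non-convex problem, and we make no claim about its computation or about finite samples.

## 5 Appendix: Proofs

The proof of Theorem 2 couples two estimates. Lemma 8 controls the error in $\Psi$ by the error in the rim, and Lemma 9 controls the error in the rim by local averages at a slightly coarser scale. Together they give (4) up to the weak distance $w$. This term is then removed by uniqueness and compactness, a familiar strategy in inverse problems (cf. Stefanov and Uhlmann, 2009).

All constants are uniform over $\mathcal M$ and over directions. An estimate with a constant $C_m$ holds for every $m$.

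**Symbols.** A function is a *symbol of order $a$* if its derivatives of order $|\alpha|$ are bounded by $C_\alpha\langle\omega\rangle^{a-|\alpha|}$. Let $\Pi_0P=k*P$ and $\Pi_jP=(k_{2^{-j}}-k_{2^{1-j}})*P$ for $j\geq1$.

If $\Phi_P$ is a symbol of order $a$, then $P$ is smooth off the origin, all its derivatives decrease rapidly at infinity, and $|\Pi_jP(x)|\le C_m2^{j(d+a)}(1+2^j|x|)^{-m}$ (Stein, 1993, Ch. VI). Hence $\|\Pi_jP\|_1\le C2^{ja}$. For $a=0$ and $L\ge1$, splitting the integral at $|x|=L2^{-j}$ gives

$$\|\Pi_jP\|_1\le CL^d\sup_{|\omega|\le2^j}|\Phi_P(\omega)|+C_mL^{-m}. \tag{7}$$

For $j\ge1$ the frequencies of $\Pi_jP$ satisfy $2^{j-2}\le|\omega|\le2^j$. Therefore, for $j\ge 0$, $H\le1$ and $\zeta$ in a bounded subset of $C_c^\infty$,

$$\begin{aligned}\|\zeta_H*\Pi_jP\|_1&\le C_m(1+H2^j)^{-m}\|\Pi_jP\|_1,\\ \|f*\Pi_jP\|_\infty&\le C2^{-js}\|f\|_{C^s}\|\Pi_jP\|_1,\\ \|e*\Pi_jP\|_\infty&\le C2^{jd/2}\|e\|_\circ\|\Pi_jP\|_1 .\end{aligned} \tag{8}$$

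The last inequality uses $\Pi_jP=k_{2^{-j-1}}*\Pi_jP$.

Let $\Psi'$ satisfy Assumption 1. Multiply the inverse Fourier transform of $1/\Phi_{\Psi'}$ by a smooth cut-off which is supported in $\mathbb B$ and equals one near the origin. This changes it by a Schwartz function. We obtain a distribution $R$, supported in $\mathbb B$, such that $\Phi_R$ is a symbol of order $\beta$ and

$$R*\Psi'=\delta_0+K, \tag{9}$$

where $K$ is smooth, is supported in $2\mathbb B$ and has uniformly bounded derivatives of each order.

**Geometry.** For a unit vector $v$ let $x_v$ minimise $x\cdot v$ over $D$. Use orthogonal coordinates $(y,t)$ centred at $x_v$, with $t=(x-x_v)\cdot v$. By convexity, $|\nabla\rho|\ge1/(2B)$ on $\partial D$. Within a fixed distance of $x_v$ we therefore have $D=\{t\ge b(y)\}$, where $b$ is bounded in $C^{s+3}$ and uniformly convex, with $b(0)=0$ and $\nabla b(0)=0$. A ball of fixed radius touches $\partial D$ from inside at each point, and the cap $D\cap\{t\le a\}$ has diameter $O(\sqrt a)$.

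Write $b(y)=y^\top A(y)y$ by Taylor's formula. The map $y\mapsto A(y)^{1/2}y$ gives local coordinates, bounded in $C^{s+1}$, in which $b$ is the squared norm. Fix $t_0>0$ so small that the cap of depth $2t_0$ lies in the rim and in this chart.

For a compactly supported distribution $P$, let $\bar P$ be its projection onto the direction $v$, so that $\Phi_{\bar P}(z)=\Phi_P(zv)$. With the origin at $x_v$, write

$$\bar\theta=\vartheta_1+\vartheta_2,\qquad \vartheta_1=\chi\bar\theta,$$

where $\chi$ is smooth, equal to one for $t\le t_0$ and equal to zero for $t\ge2t_0$. Then $\vartheta_2$ is bounded and supported in $[t_0,2]$.

The space $\mathcal M$ is compact, as one sees by extracting convergent subsequences of $\rho$, $f$, $\Phi_\Psi$ and, weakly, $\theta$. Since $D$ is the convex hull of the support of $\theta$, the same argument shows that convergence in $\mathcal M$ implies Hausdorff convergence of the bodies.

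The first lemma is a complex version of the classical asymptotics for Fourier transforms of convex bodies (Herz, 1962).

**Lemma 6.** *There are $\lambda\ge1$ and $c>0$ such that $|\Phi_{\vartheta_1}(z)|\ge c|z|^{-\nu}$ for $\operatorname{Im}z\ge\lambda$. Moreover, for any $(\theta,\Psi')\in\mathcal M$ and any $v$, the functions $z\mapsto\Phi_\theta(zv)$ and $z\mapsto\Phi_{\Psi'}(zv)$ have finitely many common zeros.*

*Proof.* Let $J=\lfloor\nu\rfloor+1$ and $\operatorname{Im}z\ge1$. Integrating by parts $J$ times in $t$ gives

$$\Phi_{\vartheta_1}(z)=\sum_{j<J}(-iz)^{-j-1}\int\partial_t^j(\chi f)(y,b(y))\,e^{izb(y)}dy+O(|z|^{-J}).$$

In the coordinates above, the $j$th integral equals $\int a_j(y)e^{iz|y|^2}dy$. Here $a_j$ has compact support and is bounded in the Sobolev space $H^{\lceil\nu\rceil}(\mathbb R^{d-1})$, because $s-j\ge\lceil\nu\rceil$. Also $a_0(0)\ge c$. By Parseval's formula the integral is

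$$\Big(\frac{\pi}{-iz}\Big)^{\nu-1}(2\pi)^{1-d}\int\Phi_{a_j}(\xi)e^{-i|\xi|^2/(4z)}d\xi=\Big(\frac{\pi}{-iz}\Big)^{\nu-1}\big(a_j(0)+O(|z|^{-1/4})\big).$$

We used $|e^{-i|\xi|^2/(4z)}-1|\le C|\xi|^{1/2}|z|^{-1/4}$ and $\int|\Phi_{a_j}(\xi)||\xi|^{1/2}d\xi\le C$. The first assertion follows for large $\lambda$.

In the upper half-plane, $|\Phi_{\vartheta_2}(z)|\le Ce^{-t_0\operatorname{Im}z}$. Applying this and the first assertion to $\pm v$ shows that all zeros of $\Phi_\theta(zv)$ satisfy $|\operatorname{Im}z|\le C\log(2+|z|)$. At a zero of $\Phi_{\Psi'}(zv)$, (9) gives

$$1=|\Phi_K(zv)|\le C_m(1+|z|)^{-m}e^{2|\operatorname{Im}z|}.$$

For large $m$, these two conditions confine the common zeros to a disc. □

**Lemma 7.** *Let $(\theta_0,\Psi_0)$ be regular, with body $D_0$.*

*(a) If $(\tilde\theta,\tilde\Psi)\in\mathcal M$ and $\tilde\Psi*\tilde\theta=\Psi_0*\theta_0$, then the two pairs are equal.*

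*(b) Let $\psi$ and $\Delta$ be compactly supported distributions with $\operatorname{supp}\Delta\subset D_0$ and $\Psi_0*\Delta+\psi*\theta_0=0$. Then $\Phi_\psi/\Phi_{\Psi_0}$ is a polynomial.*

*Proof.* In case (a) put $T=\Phi_{\Psi_0}/\Phi_{\tilde\Psi}=\Phi_{\tilde\theta}/\Phi_{\theta_0}$. In case (b) put $T=\Phi_\psi/\Phi_{\Psi_0}=-\Phi_\Delta/\Phi_{\theta_0}$, and assume $T\not\equiv0$. In both cases $T$ is holomorphic near the origin. We first show that $T_v(z)=T(zv)$ is rational for every real unit vector $v$.

In case (a), $T_v$ has finitely many zeros and poles by Lemma 6. By Hadamard's theorem it is $e^{az}$ times a rational function. Assumption 1 gives $T_v'/T_v\to0$ along the real axis, so $a=0$.

In case (b), Lemma 6 provides a polynomial $p\not\equiv0$ such that $pT_v$ is entire. As an entire quotient of functions of exponential type, $pT_v$ has exponential type. It is polynomially bounded on $\mathbb R$, so it is the Fourier transform of a compactly supported distribution $V$. The convolution $V*\bar\theta_0$ is a combination of derivatives of $\bar\Delta$. It is therefore supported in the projection of $D_0$, which is the convex hull of $\operatorname{supp}\bar\theta_0$. Convex hulls of compact supports add under convolution (Hörmander, 1990, Theorem 4.3.3). Hence $V$ is supported at the origin, and $pT_v$ is a polynomial.

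Next expand $T=\sum_jT^{(j)}$ into homogeneous polynomials. By Kronecker's criterion, a power series $\sum c_jz^j$ over a field is rational if and only if $\det(c_{i+j})_{0\le i,j\le m}=0$ for all large $m$. Thus there is $m_0$ such that the determinants $\det(T^{(i+j)}(v))_{0\le i,j\le m}$, $m\ge m_0$, all vanish on a set of directions of positive measure. Being homogeneous polynomials, they vanish identically. The same criterion over the field $\mathbb C(x)$ gives polynomials $Q_1$ and $Q_2\not\equiv0$ with $Q_2(x,z)T(zx)=Q_1(x,z)$. Fixing a suitable $z\neq0$ shows that $T$ is rational.

Write $T=p_1/p_2$ with coprime polynomials. Their common zero set has codimension at least two, so it is removable for holomorphic functions. In case (a) it follows that $p_1$ divides $\Phi_{\Psi_0}$ and $p_2$ divides $\Phi_{\theta_0}$. By regularity one of them is constant. Since $T$ and $1/T$ are bounded on $\mathbb R^d$, both are constant, and $T=T(0)=1$. In case (b), $p_2$ divides both $\Phi_{\Psi_0}$ and $\Phi_{\theta_0}$, so it is constant. □

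For the next three lemmas take any two pairs $(\theta,\Psi)$ and $(\tilde\theta,\tilde\Psi)$ in $\mathcal M$. Let $w$ be their distance (3), and let $\ell$ be the Hausdorff distance between $D$ and $\tilde D$. Put

$$\Delta=\tilde\theta-\theta,\quad\psi=\tilde\Psi-\Psi,\quad e=\tilde\Psi*\Delta+\psi*\theta,\quad\gamma=\|e\|_\circ,\quad\eta=\eta(h)=h^s+\gamma h^{-\kappa}.$$

Thus $e$ is the difference of the two images. Take $R$ and $K$ from (9) with $\Psi'=\tilde\Psi$, and put $q=R*\psi$ and $u=R*e$. Then

$$q*\theta=u-\Delta-K*\Delta,\qquad|\Phi_u(\omega)|\le C\gamma\langle\omega\rangle^\beta . \tag{10}$$

Each derivative of $K*\Delta$ is $O(w)$. The distribution $q$ is supported in $2\mathbb B$, and $\Phi_q$ is a symbol of order zero. The normalisations in Assumption 1 give $\Phi_q(0)=0$ and $\nabla\Phi_q(0)=0$. For $H>0$ we measure the error in the rim by

$$\Gamma=\ell+H\sup\{|\tilde f(x)-f(x)|:\operatorname{dist}(x,\partial D)\le H\}.$$

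If $\ell$ is small, then near $x_v$ we also have $\tilde D=\{t\ge\tilde b(y)\}$, where $\tilde b$ is bounded in $C^{s+1}$ and $|\tilde b-b|\le C\ell$. Indeed, $\partial\tilde D$ has a point within distance $\ell$ of $x_v$. The inner ball at that point lies in $\{t\ge-\ell\}$, so the inner normal there is within $O(\sqrt\ell)$ of $v$.

**Lemma 8.** *If $\ell\le h\le H$ and $h$ is sufficiently small, then for $|\omega|\le1/h$,*

$$|\Phi_q(\omega)|\le Cw\langle\omega\rangle+C\big(h^2\eta\log(1/h)+h\Gamma\big)\langle\omega\rangle^2 .$$

*Proof.* Let $\phi$ be a smooth, even probability density supported in $\mathbb B$. Then $\Phi_\phi\ge1/2$ on $\mathbb B$. Write $\omega=\tau v$, and put $Q=\bar q*\overline{\phi_h}$ and $\varphi(t)=e^{i\tau t}-1-i\tau t$. The function $Q$ is smooth and supported in $[-3,3]$, and its moments of order zero and one vanish. Hence

$$|\Phi_q(\omega)|\le2\Big|\int\varphi\, Q\Big|.$$

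We estimate the integral over $t\le0$. The other half is treated in the same way with $-v$. Translate $\theta$, $\Delta$ and $u$ so that $x_v=0$.

By Lemma 6 there is a distribution $S$, supported in $[0,\infty)$, with $\Phi_S=1/\Phi_{\vartheta_1}$ on $\{\operatorname{Im}z\ge\lambda\}$. Fix an integer $J>3/t_0$ and put

$$S'=S*\sum_{j=1}^J(-S*\vartheta_2)^{*j}.$$

Then $S'$ is supported in $[t_0,\infty)$, and $(S+S')*\bar\theta-\delta_0$ is supported in $(3,\infty)$. On bounded sets, $S$ and $S'$ are uniformly bounded distributions of some fixed order $m_0$. By (10),

$$Q=(S+S')*\overline{\phi_h}*\big(\bar u-\bar\Delta-\overline{K*\Delta}\big)\qquad\text{on }(-\infty,0].$$

All terms on the right vanish to the left of a fixed point. The term $S'*\overline{\phi_h}*\bar\Delta$ vanishes for $t\le0$, because $\ell+h<t_0$. Four contributions remain.

*(i) The smooth term.* The terms containing $K*\Delta$ are $O(w)$ for $t\le0$. Since $|\varphi(t)|\le2|\tau t|$, they contribute $O(w|\tau|)$.

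*(ii) The term $S'*\overline{\phi_h}*\bar u$.* For $t\le0$ it involves $\bar u$ only on $\{t<-t_0/2\}$. On $\{t<-t_0/4\}$ we have $\Delta=0$, and $q$ is smooth off the origin. By (10), all derivatives of $\bar u$ are therefore bounded there. After multiplication by a suitable cut-off, $\bar u$ has a Fourier transform bounded by $C_m\min(\gamma\langle\xi\rangle^\beta,\langle\xi\rangle^{-m})$. For every $N\ge1$, its $C^{m_0}$-norm is thus at most

$$C\gamma N^{\beta+m_0+1}+C_mN^{-m}.$$

Choose $N^{\beta+m_0+1}=h^{2-\kappa}$. Since $\kappa>2$, the bound is $O(h^2\eta)$ for large $m$. The contribution is $O(h^2\eta|\tau|)$.

*(iii) The term $S*\overline{\phi_h}*\bar u$.* Since $\bar u$ has bounded support, the bound in (10) extends to the line $z=\xi+i\lambda$. On this line the Fourier transform of the term is at most $C_m\gamma\langle\xi\rangle^\kappa\langle h\xi\rangle^{-m}$. Moreover,

$$\int_{-\infty}^0\varphi(t)e^{-izt}dt=\frac{i\tau^2}{z^2(z-\tau)}.$$

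By Parseval's formula the contribution is at most

$$C_m\tau^2\gamma\int\langle\xi\rangle^{\kappa-2}\langle\xi-\tau\rangle^{-1}\langle h\xi\rangle^{-m}d\xi\le C\tau^2\gamma h^{2-\kappa}\log(1/h)\le C\tau^2h^2\eta\log(1/h).$$

*(iv) The term $S*\overline{\phi_h}*\bar\Delta$.* The function $S*\overline{\phi_h}$ vanishes for $t<-h$. By Fourier inversion it is $O(h^{-\nu-1})$ on bounded sets. Hence the term vanishes for $t<-2h$, and on $[-2h,0]$ it is at most $Ch^{-\nu-1}\int_{\{t\le h\}}|\Delta|$.

The part of $D\cup\tilde D$ in $\{t\le h\}$ lies in $\{|y|\le C\sqrt h,\ |t|\le h\}$ and within distance $h$ of $\partial D$. There $\Delta=\tilde f-f$ on $D\cap\tilde D$, while the symmetric difference of the bodies has thickness $O(\ell)$. Therefore

$$\int_{\{t\le h\}}|\Delta|\le Ch^{\nu-1}\Gamma .$$

Since $|\varphi(t)|\le\tau^2t^2$, the contribution is $O(\tau^2h^3\cdot h^{-2}\Gamma)=O(\tau^2h\Gamma)$. □

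**Lemma 9.** *There is a bounded family $\mathcal Z\subset C_c^\infty(\mathbb R^d)$ such that, if $\ell\le H$ and $H$ is sufficiently small,*

$$\Gamma\le CH(\Lambda+H^s),\qquad\text{where }\Lambda=\sup_{\zeta\in\mathcal Z}\|\zeta_H*\Delta\|_\infty .$$

*Proof.* Fix a large constant $C_1$. Let $x$ be within distance $C_1H$ of $\partial D$, and let $v$ be the inner normal at the nearest boundary point. The ball of radius $H$ around $x+(C_1+3)Hv$ lies in the rims of both bodies. Choose a smooth kernel, supported in the unit ball around $(C_1+3)v$, which reproduces the value at the origin of every polynomial of degree less than $s$. Testing $\Delta$ with this kernel at location $x$ and scale $H$ gives

$$|\tilde f(x)-f(x)|\le\Lambda+CH^s. \tag{11}$$

Now use the coordinates at a boundary point $x_v$. For $|y|\le H$ we have $|b|,|\tilde b|\le C_2H$. Let $\zeta(y,t)=\zeta^{(1)}(y)\zeta^{(2)}(t)$, where $\zeta^{(1)}$ is supported in $\{|y|\le1\}$ and reproduces polynomials of degree less than $s+1$, and $\zeta^{(2)}$ is a cut-off equal to one on $[-C_2,C_2]$. We take $C_1$ so large that (11) holds on the support of $\zeta_H$. On this support,

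$$\Delta=(\tilde f-f)1_{\tilde D}+f(1_{\tilde D}-1_D).$$

The first summand contributes $O(\Lambda+H^s)$ to $\int\zeta_H\Delta$. The second contributes

$$H^{-d}\int\zeta^{(1)}(y/H)\int_{\tilde b(y)}^{b(y)}f(y,t)\,dt\,dy=H^{-1}\big(-f(x_v)\tilde b(0)+O(H^{s+1})+O(H\ell)\big).$$

As $f(x_v)\ge1/B$, we obtain $|\tilde b(0)|\le CH(\Lambda+H^s)+CH\ell$.

The supremum of $|\tilde b(0)|$ over $v$ is at least $\ell$. Indeed, it bounds the distance from $\tilde D$ of every point of $\partial D$, and hence of $D$. It also bounds the distance from $D$ of every point of $\tilde D\setminus D$, because such a point lies on an outer normal of $D$. For small $H$ we can thus absorb the term $CH\ell$. Together with (11) this proves the lemma, with $\mathcal Z$ consisting of the rotations and reflections of the two kernels used. □

**Lemma 10.** *Let $0<\mu<1$. There are $C,h_0>0$ such that, if $\ell\le h\le h_0$,*

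$$\ell\le Ch^{-\mu}(h\eta+w), \tag{12}$$

*and for $|\omega|\le1/h$,*

$$\langle\omega\rangle^\beta|\Phi_\psi(\omega)|+|\Phi_\Delta(\omega)|\le Cw\langle\omega\rangle+Ch^{1-\mu}(h\eta+w)\langle\omega\rangle^2 . \tag{13}$$

*Proof.* Put $L=h^{-\mu/((d+1)(s+1))}$ and $H=L^{d+1}h$. By (10), for $\zeta\in\mathcal Z$,

$$\|\zeta_H*\Delta\|_\infty\le\|\zeta_H*u\|_\infty+Cw+B\|\zeta_H*q\|_1 .$$

Applying (8) to the pieces $\zeta_H*\Pi_jR$ gives $\|\zeta_H*u\|_\infty\le C\gamma H^{-\beta-d/2}\le C\eta$.

Next decompose $q=\sum_j\Pi_jq$. By (8), the pieces with $2^j>1/h$ contribute at most $C_m(h/H)^m$ to $\|\zeta_H*q\|_1$. For the other pieces we use (7), (8) and Lemma 8. Taking $m$ large and using $\log(1/h)\le CL$, we find

$$\|\zeta_H*q\|_1\le CL^d\Big(\frac wH+\frac{Lh^2\eta+h\Gamma}{H^2}\Big)+Ch^s .$$

Lemma 9 now yields

$$\Gamma\le C\big(H^{s+1}+H\eta+L^dw\big)+CL^{-1}\Gamma .$$

For small $h$ the last term is absorbed. Since $H^{s+1}=h^{s+1-\mu}$, we obtain $\Gamma\le Ch^{-\mu}(h\eta+w)$, which contains (12). By Lemma 8, $|\Phi_q|$ is then bounded by the right-hand side of (13).

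Finally,

$$\psi=\tilde\Psi*q-K*\psi,\qquad\Delta=u-q*\theta-K*\Delta .$$

The terms containing $K$ have Fourier transforms bounded by $C_mw\langle\omega\rangle^{-m}$. For $|\omega|\le1/h$ we also have $|\Phi_u|\le C\gamma\langle\omega\rangle^\kappa\le Ch^2\eta\langle\omega\rangle^2$. This proves (13). □

**Proof of Theorem 2.** We may assume $\mu<1/4$ and prove the theorem with $2\mu$ in place of $\mu$. By Lemma 10 and Assumption 1, it suffices to find $\mathcal U$ and $h_1$ such that the hypotheses imply

$$\ell\le h\qquad\text{and}\qquad w\le h^{2-2\mu}\eta(h). \tag{14}$$

Suppose there are none. Then there are sequences $(\theta,\Psi)\to(\theta_0,\Psi_0)$, $(\tilde\theta,\tilde\Psi)\in\mathcal M$ and $h\to0$, with $\eta(h)\le h$, along which (14) fails. We suppress the sequence index. Since $\gamma\to0$, compactness and Lemma 7(a) give $(\tilde\theta,\tilde\Psi)\to(\theta_0,\Psi_0)$. Hence $w\to0$ and $\ell\to0$.

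Put $h'=\max(h,\sqrt w,\ell)$. Then $h'\to0$ and $\eta(h')\le2h'$. Applying (12) at scale $h'$ gives $\ell\le Ch'^{\,2-\mu}<h'$. Eventually, therefore, $h'=\max(h,\sqrt w)$.

If the second inequality in (14) held, we would have $w\le h^2$, hence $h'=h$ and $\ell\le h$. So it is the second inequality which fails. We claim that

$$h'^{\,2-\mu}\eta(h')=o(w). \tag{15}$$

If $h'=h$, the left-hand side is less than $h^\mu w$. If $h'=\sqrt w$, it is at most $2h'^{\,1-\mu}w$. This proves the claim.

By (13) and (15),

$$w^{-1}\big(\langle\omega\rangle^\beta|\Phi_\psi|+|\Phi_\Delta|\big)\le C\langle\omega\rangle+o(1)\langle\omega\rangle^2,\qquad|\omega|\le1/h'. \tag{16}$$

Frequencies $|\omega|>1/h'$ contribute at most $Ch'^{\,s+3}=o(w)$ to the supremum in (3). Together with (16), this shows that the supremum is attained in a fixed bounded set.

The distributions $\Delta/w$ and $\psi/w$ are supported in $\mathbb B$, and by (3) they are bounded in a fixed Sobolev space. Along a subsequence they converge weakly to limits $\Delta_\infty$ and $\psi_\infty$, and their Fourier transforms converge locally uniformly. By the preceding paragraph the limits are not both zero.

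We have $\operatorname{supp}\Delta_\infty\subset D_0$, since both bodies converge to $D_0$. As $\gamma\le h'^{\,\kappa}\eta(h')=o(w)$, we also have

$$\Psi_0*\Delta_\infty+\psi_\infty*\theta_0=0 .$$

By Lemma 7(b), $p=\Phi_{\psi_\infty}/\Phi_{\Psi_0}$ is a polynomial. By (16) it has degree at most one. The normalisations in Assumption 1 give $p(0)=0$ and $\nabla p(0)=0$. Hence $\psi_\infty=0$, and then $\Delta_\infty=0$. This is a contradiction. □

We turn to the statistical results. Put $\gamma_n=(n^{-d}\log n)^{1/2}$ and $v_n=n^{-d/2}h^{-\beta-d/2}$. Condition (6) says that $v_n=h^{s+o(1)}$.

**Lemma 11.** *Let Assumption 1 hold, and let $\theta$ be supported in $\mathbb B$ with $|\theta|\le B$. Then $\|\mathrm E\hat g-g\|_\circ\le Cn^{-\beta}$, and $\|\hat g-g\|_\circ\le C\gamma_n$ with probability tending to one, uniformly in $(\theta,\Psi)$.*

*Proof.* By Poisson summation, $\mathrm E\hat\Phi_g(\omega)-\Phi_g(\omega)=\sum_{j\ne0}\Phi_g(\omega+2\pi nj)$. For $\omega\in[-\pi n,\pi n]^d$, the Cauchy–Schwarz inequality and $2\beta>d$ give

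$$|\mathrm E\hat\Phi_g(\omega)-\Phi_g(\omega)|^2\le Cn^{-2\beta}\sum_{j}|\Phi_\theta(\omega+2\pi nj)|^2 . \tag{17}$$

The last sum is at most $C\|\theta\|_2^2$ by Bessel's inequality, and its integral over the cube is $(2\pi)^d\|\theta\|_2^2$. The function $(1-\Phi_k(\cdot/n))\Phi_g$ is $O(n^{-\beta})$ in $L^\infty$ and in $L^2$. Hence the same is true of the Fourier transform of $\mathrm E\hat g-g$, which proves the first assertion.

Each linear functional entering $\|\hat g-\mathrm E\hat g\|_\circ$ is sub-Gaussian with variance proxy $O(n^{-d})$. For Fourier coefficients this is immediate. For local averages it follows from the identity

$$n^{-d}\sum_{r\in\mathbb Z^d}|F(x-r/n)|^2=\|F\|_2^2, \tag{18}$$

which holds whenever $\Phi_F$ is supported in $n\mathbb B$. Only $O(\log n)$ values of $j$ matter, because $k_{2^{-j}}*\hat g=\hat g$ for $2^j\ge2n$. On the event $\max_r|\epsilon_r|\le n$, the functions involved have polynomially bounded Lipschitz constants and are negligible outside a ball of polynomial radius. A union bound over a grid of polynomial size proves the second assertion. □

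**Proof of Theorem 3.** Take $\mathcal U$ from Theorem 2 with $\mu=1/8$, and work on the event of Lemma 11. By (5), $\|\hat\Psi*\tilde\theta-g\|_\circ\le C\gamma_n$. Hence $\eta\le h^{s-1/2+o(1)}\le h$ for large $n$. Define $P$ by

$$\Phi_P(\omega)=\Phi_k(h\omega)\big(\Phi_\Psi(\omega)/\Phi_{\hat\Psi}(\omega)-1\big).$$

This is a symbol of order zero, uniformly in $h$ and in the data. By (4), for large $n$,

$$|\Phi_P(\omega)|\le h^{s+5/4}\langle\omega\rangle^2\qquad\text{for all }\omega. \tag{19}$$

The difference of the two estimators is

$$\hat\theta_h[\hat\Psi](x)-\hat\theta_h[\Psi](x)=(P*\theta)(x)+\frac1{(2\pi)^d}\int e^{-i\omega\cdot x}\,\Phi_P\,\frac{\hat\Phi_g-\Phi_g}{\Phi_\Psi}\,d\omega .$$

On $\{|\omega|\le1/h\}$ we have $\hat\Phi_g=\Phi_{\hat g}$. So the integral is at most

$$Ch^{s-3/4}\gamma_nh^{-\beta-d}=h^{2s-d/2-3/4+o(1)}=o(h^{s+1}), \tag{20}$$

where we used $s\ge d+1$ and $d\ge2$.

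For the first term write $\theta=\theta'+\theta''$, where $\|\theta'\|_{C^s}\le B$ and $\theta''$ is bounded and vanishes within distance $1/B$ of $I$. Let $L=h^{-1/(8d+16)}$. By (7) and (19),

$$\|\Pi_jP\|_1\le CL^d4^jh^{s+5/4}+C_mL^{-m}.$$

Since $s>2$, (8) gives $\|P*\theta'\|_\infty\le CL^dh^{s+5/4}$. For $x\in I$, the decay of $\Pi_jP$ gives

$$|(\Pi_jP*\theta'')(x)|\le C_m\min\big(\|\Pi_jP\|_1,2^{-jm}\big).$$

Using the first bound for $2^j\le L$ and the second otherwise, we find $\|P*\theta''\|_I\le CL^{d+2}h^{s+5/4}=Ch^{s+9/8}$. All terms are thus $o(h^{s+1})$. □

**Proof of Corollary 4.** Define $W$ by $\Phi_W=\Phi_k(h\,\cdot)/\Phi_\Psi$. This is a symbol of order $\beta$, uniformly in $h$. We have $\hat\theta_h[\Psi]=W*\hat g$ and $W*g=k_h*\theta$. By (8),

$$\|W*e\|_\infty\le Ch^{-\beta-d/2}\|e\|_\circ . \tag{21}$$

The kernel $k$ decreases rapidly and its moments of positive order vanish. Assumption 3 therefore gives $\|k_h*\theta-\theta\|_I\le Ch^s$. The upper bound follows from (21), Lemma 11 and Theorem 3.

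For the lower bound fix $\Psi=\Psi_0$. Let $\zeta\ne0$ be smooth and compactly supported, with vanishing moments up to order $\lceil\beta\rceil$. Place of order $h^{-d}$ bumps $u_j=ch^s\zeta((\cdot-x_j)/h)$, with disjoint supports, in a ball contained in $I$ and in the interior of $D_0$. For small $c$ and large $n$, all pairs $(\theta_0+u_j,\Psi_0)$ belong to $\mathcal U_I$. They are separated by $ch^s\|\zeta\|_\infty$ in $\|\cdot\|_I$. By the discrete Parseval identity and (17), applied to $u_j$,

$$\sum_r(\Psi_0*u_j)(z_r)^2\le Cn^d\big(\|\Psi_0*u_j\|_2^2+n^{-2\beta}\|u_j\|_2^2\big)\le Cc^2n^dh^{2s+2\beta+d}=Cc^2\log n .$$

For small $c$, the Kullback–Leibler divergences are thus a small multiple of the logarithm of the number of hypotheses. Fano's lemma (Tsybakov, 2009, Ch. 2) completes the proof. □

**Proof of Theorem 5.** All estimates below are uniform over $\mathcal U_I$. Put

$$a_r(x)=n^{-d}W(x-z_r),\qquad Z=\sum_ra_r\epsilon_r,\qquad G=\sigma\sum_ra_r\xi_r .$$

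By (18), the sum of $a_r(x)^2$ over the full lattice is $n^{-d}\|W\|_2^2\asymp v_n^2$. For $x\in I$, lattice points outside the window contribute $O(n^{-d})$, because $W$ decreases rapidly on $\{|x|\ge1\}$, uniformly in $h$. Hence

$$\sum_ra_r(x)^2\asymp v_n^2,\qquad\max_r|a_r(x)|\le Cv_n(nh)^{-d/2}. \tag{22}$$

By (21) and Lemma 11, the bias of $\hat\theta_h[\Psi]$ on $I$ is $O(h^s+v_nn^{d/2-\beta})$. Together with Theorem 3 and the undersmoothing condition, this gives

$$\|\hat\theta_h[\hat\Psi]-\theta-Z\|_I=o_P\big(v_n/\sqrt{\log n}\big).$$

The estimate (20) also applies with the empirical Fourier transform of the $\xi_r$ in place of $\hat\Phi_g-\Phi_g$. Since $\hat\sigma-\sigma=O_P(n^{-d/2})$ and $\|G\|_I=O_P(v_n\sqrt{\log n})$, it follows that

$$\|Z^*-G\|_I=o_P\big(v_n/\sqrt{\log n}\big).$$

Up to errors of the same order, the suprema of $|Z|$ and $|G|$ over $I$ may be replaced by maxima over a grid of polynomial size.

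We use two results from Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1 and Lemma A.1). Let $X_1,\dots,X_N$ be independent centred vectors in $\mathbb R^p$. Suppose that, for some $b>0$ and $B_N\ge1$, for $l=1,2$ and for all $i,j$,

$$N^{-1}\sum_i\mathrm EX_{ij}^2\ge b,\qquad N^{-1}\sum_i\mathrm E|X_{ij}|^{2+l}\le B_N^l,\qquad\mathrm Ee^{|X_{ij}|/B_N}\le2 .$$

First, the probabilities of rectangles under $N^{-1/2}\sum_iX_i$ and under the Gaussian vector with the same covariance differ by at most $C_b(B_N^2\log^7(pN)/N)^{1/6}$. Secondly, by Nazarov's inequality, the maximum coordinate of this Gaussian vector falls into an interval of length $t$ with probability at most $C_bt\sqrt{\log p}$.

By (22), these results apply to the values of $\pm Z/v_n$ on the grid, with $N\asymp n^d$ and $B_N=Ch^{-d/2}$. The approximation error tends to zero, because $nh$ grows polynomially. Consequently, the distribution function of $\|\hat\theta_h[\hat\Psi]-\theta\|_I$ is uniformly close to the continuous distribution function of the grid maximum of $|G|$. As $G$ is independent of the image, the same holds, in probability, for the conditional distribution function of $\|Z^*\|_I$. This proves the statement on coverage. The bound on $c^*_{1-\alpha}$ follows from $\|G\|_I=O_P(v_n\sqrt{\log n})$. □

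**Proof of Proposition 1.** Let $\mathcal N_m$ be the set of $u$ for which $\Phi_{\theta+u}$ is divisible by a non-zero polynomial of degree at most $m$ with a zero in $\{|z|\le m\}$. By Baire's theorem it suffices to show that each $\mathcal N_m$ is closed and has empty interior.

For closedness, take a convergent sequence in $\mathcal N_m$ and normalise the divisors to have coefficient norm one. Along a subsequence they converge to a non-zero polynomial $p$ with a zero in the same ball. Around any point there is a circle, in a complex line through that point, on which $p$ does not vanish. By the maximum principle on small translates of this circle, the entire quotients are locally bounded. A subsequence of them converges, so $p$ divides the limit.

Now fix $u$ and put $F=\Phi_{\theta+u}$. After a small perturbation we may assume $F(0)\ne0$. Choose finitely many real lines through the origin such that a polynomial of degree at most $m$ is determined by its restrictions to them. Since $d\ge2$, there is a product $Q$ of an even number of non-zero real linear forms which vanishes on all these lines. For a smooth bump $\phi$ supported in $O$ and $t\in\mathbb R$, consider

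$$F_t=F+tQ\,\Phi_\phi ,$$

which corresponds to a real smooth perturbation supported in $O$.

On the complexified lines $F_t=F$, and $F$ has countably many zeros there. Hence the non-constant divisors $p$ of the functions $F_t$ which have degree at most $m$ and satisfy $p(0)=1$ belong to a countable list which depends neither on $t$ nor on $\phi$. Each such $p$ has a zero $z_p$ with $Q(z_p)\ne0$, since otherwise an irreducible factor of $p$ would divide $Q$ and so vanish at the origin.

Take for $\phi$ a dilation of a fixed bump with non-zero integral. For all but countably many dilations, $\Phi_\phi(z_p)\neq0$ for every $p$ on the list. Each equation $F_t(z_p)=0$ then has at most one solution $t$. Thus arbitrarily small values of $t$ lead out of $\mathcal N_m$. □
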